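\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\var}{\mbox{\sc var}}

\newtheorem{thm}{\sc THEOREM}

\begin{document}
\begin{center}
{\Large\bf A Simple Proof of Chen's Criterion for\\[0.5ex] Monotone Conditional Variance}
\vspace{0.1in}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{{\sc Summary}}

Learning that a random variable lies in a smaller interval need not reduce its
conditional variance. For absolutely continuous distributions, Chen (2011)
characterizes when it always does, through the log-concavity of two double
integrals of the distribution function. We derive this criterion from a single
inequality with a one-line proof. Necessity and sufficiency each follow by one
application of the intermediate value theorem. No density is used, so the proof
covers all continuous distributions, and null sets and gaps in the support need no
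attention. We state the second integral with a one-letter misprint corrected, and
show by example that the correction is needed.

\vspace{2ex}

\noindent
{\small {\rm Keywords and phrases:}
Conditional variance, Log-concavity, Pareto distribution, Partial monotonicity,
Truncated distribution, Variance residual life.}

\vspace{2ex}

\section{Introduction}

If the variance is to measure our uncertainty about a random variable $X$, it
ought to fall as the location of $X$ is narrowed down. Following Chen (2011), call
$\var(X\mid X\in A)$ {\it partially monotonic} on an interval $C$ if
\[
\var(X\mid X\in A)\le \var(X\mid X\in B)
\]
for all intervals $A\subset B\subset C$ with $P(X\in A)>0$. Some distributions
have this property and others do not.

Conditioning on a half-line was studied first. In reliability theory,
Launer (1984) introduces the distributions whose residual life has monotone
variance. Gupta (1987) expresses the derivative of this variance through the
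hazard rate, and Gupta, Kirmani, and Launer (1987) connect its monotonicity with
the mean residual life of the equilibrium distribution. In economics,
Burdett (1996) characterizes the monotonicity of $\var(X\mid X\le b)$ for
absolutely continuous $X$ with finite variance. Chen (2011, Theorem~2) adapts
Burdett's argument to intervals and obtains a necessary and sufficient condition
for partial monotonicity, again for absolutely continuous $X$. That a log-concave
density suffices already follows from Mailhot (1987).

The proofs of the criterion known to us differentiate the conditional variance
with respect to an endpoint and read off a sign. This is quick when the density is
continuous and positive. For a general density, however, the derivative exists only
almost everywhere, and it carries no information where the density vanishes.
Each implication then needs a further argument.

In this paper, we compare two endpoints directly. We use the familiar formula for
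the conditional variance, but evaluate its numerators and denominators at different
points. This can only lower its value, and the resulting inequality gives both
implications for every continuous distribution. The proof is in Section~2. It is
followed by an example concerning a misprint in Chen's statement and by a remark on
integer-valued variables; the proof depends on neither. Section~3 is a brief
discussion.

\section{Monotonicity of the conditional variance}

Throughout, ``increasing'' and ``decreasing'' are meant in the weak sense, and
$E\{Z;D\}$ is the expectation of $Z$ times the indicator of the event $D$.
Monotonicity and log-concavity in an endpoint of $[a,b]$ refer to the range in
which $P(a\le X\le b)>0$.

Let $X$ have a continuous distribution function $F$, and fix $a$ with $F(a)<1$.
We allow $a=-\infty$ if $E\{X^2;X\le 0\}<\infty$. Put
\begin{equation}
\label{Fk}
F_j(t)=\frac{1}{j!}\,E\{(t-X)^j;\ a\le X\le t\},\qquad j=0,1,2.
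\end{equation}
For $t\ge a$ we have $F_0(t)=F(t)-F(a)$ and, by Fubini's theorem,
$F_1(t)=\int_a^tF_0$ and $F_2(t)=\int_a^tF_1$. The three functions are positive on
the same open interval $J=\{t:F(t)>F(a)\}$. On $J$, let
\[
\sigma^2(b)=\var(X\mid a\le X\le b),\qquad r(t)=2F_2(t)/F_1(t).
\]
Since $(\log F_2)'=2/r$, the function $F_2$ is log-concave exactly when $r$ is
increasing. We show that $r$ is increasing exactly when $\sigma^2$ is.

For $t,b\in J$, define
\[
V(t,b)=\frac{2F_2(t)}{F_0(b)}-\frac{F_1^2(t)}{F_0^2(b)}.
\]
By (\ref{Fk}), $V(b,b)$ is the conditional variance of $b-X$, which is
$\sigma^2(b)$. Moreover,
\[
\frac{\partial V}{\partial t}=\frac{2F_1(t)}{F_0^2(b)}\,\{F_0(b)-F_0(t)\}
\]
is nonnegative for $t<b$ and nonpositive for $t>b$. Hence
$V(t,b)\le\sigma^2(b)$. In terms of $r$, this says that
\begin{equation}
\label{key}
s\,r(t)\le\sigma^2(b)+s^2\quad\mbox{when } F_1(t)=sF_0(b),
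\quad\mbox{with equality if } t=b.
\end{equation}
Now take any $u<w$ in $J$.

{\it Suppose $r$ is increasing.} Let $s=F_1(u)/F_0(u)$. As $F_1$ is continuous and
tends to infinity, some $t\ge u$ satisfies $F_1(t)=sF_0(w)$. By (\ref{key}),
\begin{equation}
\label{suff}
\sigma^2(u)+s^2=s\,r(u)\le s\,r(t)\le\sigma^2(w)+s^2.
\end{equation}

{\it Suppose $\sigma^2$ is increasing.} Let $s=F_1(w)/F_0(w)$. As $F_0$ is
continuous and tends to zero at the left end of $J$, some $b\le w$ in $J$ satisfies
$F_1(u)=sF_0(b)$. By (\ref{key}),
\begin{equation}
\label{nec}
s\,r(u)\le\sigma^2(b)+s^2\le\sigma^2(w)+s^2=s\,r(w).
\end{equation}

Thus $\sigma^2(u)\le\sigma^2(w)$ in the first case and $r(u)\le r(w)$ in the
second, and we have proved the following.

\begin{thm}
\label{thm1}
Let $X$ have a continuous distribution function $F$. Let $a$ be real, or let
$a=-\infty$ and $E\{X^2;X\le0\}<\infty$. Then $\var(X\mid a\le X\le b)$ increases
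in $b$ if and only if
\begin{equation}
\label{A}
\int_{a\le x\le y\le b}\{F(x)-F(a)\}\,dx\,dy
\end{equation}
is log-concave in $b$.
\end{thm}

The case $a=0$ contains Theorem~1 of Chen (2011), and $a=-\infty$ is the setting of
Burdett (1996). It remains to move the other endpoint and to confine both endpoints
to a given interval.

\begin{thm}
\label{thm2}
Let $X$ have a continuous distribution function $F$, and let $C$ be an interval,
possibly the whole line.
\begin{itemize}
\item[(i)] For fixed $a\in C$, $\var(X\mid a\le X\le b)$ increases in $b\in C$ if
and only if (\ref{A}) is log-concave in $b\in C$.
\item[(ii)] For fixed $b\in C$, it decreases in $a\in C$ if and only if
\begin{equation}
\label{B}
\int_{a\le x\le y\le b}\{F(b)-F(y)\}\,dx\,dy
\end{equation}
is log-concave in $a\in C$.
\item[(iii)] $\var(X\mid X\in A)$ is partially monotonic on $C$ if and only if the
condition in (i) holds for every $a\in C$ and the condition in (ii) holds for every
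$b\in C$. Unbounded intervals are included, with infinite variances allowed.
\end{itemize}
\end{thm}

\noindent
{\sc Proof}: (i) Take $u<w$ in $J\cap C$. The argument for (\ref{nec}) uses only
points of $(a,w]\subset C$, and so does the argument for (\ref{suff}) if $t\le w$.
If $t>w$ there, then $s>m$, where $m=F_1(w)/F_0(w)$. Since $r$ increases on
$[u,w]$, we have $0\le r'(w)=2-r(w)/m$. So $x\,r(w)-x^2$ decreases for $x\ge m$, and
\[
\sigma^2(u)=s\,r(u)-s^2\le s\,r(w)-s^2\le m\,r(w)-m^2=\sigma^2(w).
\]

(ii) Apply (i) to $-X$ and the interval $[-b,-a]$. By (\ref{Fk}), the integral
(\ref{A}) becomes $\frac12E\{(X-a)^2;\ a\le X\le b\}$, which equals (\ref{B}).

(iii) Necessity is contained in (i) and (ii). So is sufficiency for compact
intervals, on moving one endpoint at a time. For general intervals $A\subset B$,
take compact intervals $A_n\subset B_n$ with $A_n\uparrow A$ and $B_n\uparrow B$.
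The conditional variances converge, by monotone convergence in
\[
\var(X\mid X\in A)=\frac{E\{(X-X')^2;\ X,X'\in A\}}{2P(X\in A)^2},
\]
where $X'$ is an independent copy of $X$.
\hfill{$\blacksquare$}

\vspace{2ex}

For absolutely continuous $X$, this is Theorem~2 of Chen (2011), apart from the
misprint discussed in Section~\ref{pareto}. Chen's proof, which follows
Burdett (1996), rests on the identity
\begin{equation}
\label{old}
\frac{d\sigma^2(b)}{db}=\frac{2f(b)}{F_0^3(b)}\,\{F_1^2(b)-F_0(b)F_2(b)\},
\end{equation}
where $f$ is the density. For a general $f$ the identity holds almost everywhere.
To deduce sufficiency, one must know that $\sigma^2$ is locally absolutely
continuous and use Lebesgue's form of the fundamental theorem of calculus. For
necessity, (\ref{old}) gives the sign of $F_1^2-F_0F_2$ only at almost every point
where $f>0$. The sign must then be extended by continuity to the support, and by a
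separate argument across each gap in the support. These steps can be supplied,
although they are not in Chen (2011). The proof above needs none of them, and it
does not need (\ref{old}). It also applies to singular continuous $F$, for which
both sides of (\ref{old}) vanish almost everywhere.

Three ingredients of our proof come from earlier work. The formula
$\sigma^2(b)=V(b,b)$ is the starting point of Chen (2011). The ratio $r/2$ is, after
a reflection, the equilibrium mean residual life used by Gupta, Kirmani, and
Launer (1987). For $t\le b$, $V(t,b)$ is the variance of $\min(X,t)$ given
$a\le X\le b$, so that half of (\ref{key}) is the classical fact that censoring
reduces variance; see Chow and Studden (1969). What we have not seen before is the
use of (\ref{key}) on both sides of $t=b$, with $s$ held fixed, to transfer
monotonicity between $r$ and $\sigma^2$.

\subsection{Pareto distribution and the second condition}
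\label{pareto}

In the arXiv version of Chen (2011), the integrand of (\ref{B}) is printed as
$F(b)-F(x)$. Reflection gives $F(b)-F(y)$, and we now show that (ii) and (iii)
are false with the printed integrand. We use the standard fact that if $g$ is
log-concave and integrable on $(\alpha,\beta)$, then $\int_\alpha^xg$ and
$\int_x^\beta g$ are log-concave there (Pr\'ekopa, 1973).

Let $F(x)=1-x^{-n}$ for $x\ge1$, with $n>2$, and let $C=[1,L]$ with
$L=1+n^{-1/2}$. For $a\in C$, the function $F(x)-F(a)$ is positive and concave on
$x>a$, so (\ref{A}) is log-concave in $b$. For $a<b$ in $C$, the printed second
integral equals
\[
\int_a^b(b-x)\,x^{-n}\,\{1-(x/b)^n\}\,dx.
\]
The factor in braces is concave. The logarithm of $(b-x)x^{-n}$ has second
derivative $n/x^2-1/(b-x)^2\le0$, because $x\ge1$ and $b-x\le n^{-1/2}$. Hence this
integral is log-concave in $a$, and both printed conditions hold on $C$.

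On the other hand, for $j=1,2$,
\[
E(X^j\mid a\le X\le L)=\frac{na^j}{n-j}\cdot\frac{1-(a/L)^{n-j}}{1-(a/L)^n}.
\]
Uniformly for $1\le a\le1+1/n$, both powers of $a/L$ are $O(e^{-\sqrt n})$, so
\[
\var(X\mid a\le X\le L)=\frac{na^2}{(n-1)^2(n-2)}+O(e^{-\sqrt n}).
\]
The main term grows by more than $2/n^3$ as $a$ moves from $1$ to $1+1/n$. For large
$n$, the smaller interval therefore has the larger variance.

Since $F$ is concave on $C$, the example also shows that log-concavity of $F$ alone
does not give partial monotonicity, contrary to Theorem~3 of the same version.

\subsection{Integer-valued distributions}

For integer-valued $X$, Chen (2011) obtains a sufficient condition by applying the
criterion to $Y=X+U$, where $U$ is independent of $X$ and uniform on
$(-\frac12,\frac12)$. That condition follows from Theorem~\ref{thm2} in the same
way, since for integers $a\le b$,
\[
\var(Y\mid a-\tfrac12\le Y\le b+\tfrac12)=\var(X\mid a\le X\le b)+\tfrac1{12}.
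\]

The function $V$ also gives an exact condition. Fix an integer $a$, keep the
definition (\ref{Fk}), and let $k$ be an integer with $F_0(k-1)>0$. An atom at $k$
contributes nothing to $F_1(k)$ or $F_2(k)$. Computing the conditional variances of
$k-X$ therefore gives $\sigma^2(k-1)=V(k,k-1)$ and $\sigma^2(k)=V(k,k)$. With
$p=1/F_0(k-1)$ and $q=1/F_0(k)$,
\[
\sigma^2(k)-\sigma^2(k-1)=(p-q)\{(p+q)F_1^2(k)-2F_2(k)\}.
\]
Hence $\sigma^2$ is increasing if and only if
\[
F_1^2(k)\ge h(k)F_2(k)
\]
at every such $k$ with $P(X=k)>0$, where $h(k)$ is the harmonic mean of $F_0(k-1)$
and $F_0(k)$. Partial monotonicity amounts to this condition for every $a$, for both
$X$ and $-X$. We claim no novelty for this computation; see Khorashadizadeh,
Rezaei Roknabadi, and Mohtashami Borzadaran (2013) for the one-sided discrete problem.

\section{Discussion}

Theorems~\ref{thm1} and~\ref{thm2} need no density, but continuity cannot be
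dropped. Let $P(X=0)=\epsilon$ and $P(X=1)=1-\epsilon$ with $0<\epsilon<1/2$, and take
$a=-1$. Then $\sigma^2$ is increasing, while $F_1^2-F_0F_2$ tends to
$\epsilon^2-\epsilon/2<0$ as $b\downarrow1$, so $F_2$ is not log-concave.

We have dealt only with the variance. The results of Chen (2011, Section~3) on
Shannon information and other functionals of $X-X'$ assume a log-concave density and
rest on total positivity. They are separate from the criterion proved here, and we do
not know whether an inequality like (\ref{key}) yields necessary and sufficient
conditions for them.

\vspace{2ex}

\noindent
{\bf \large References}
\begin{enumerate}

\item
Burdett, K. (1996). Truncated means and variances.
{\em Economics Letters} {\bf 52}, 263--267.

\item
Chen, J. (2011). A partial order on uncertainty and information.
arXiv:1108.1505. Theorem numbers and comments above refer to this version.

\item
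Chow, Y.S. and Studden, W.J. (1969). Monotonicity of the variance under truncation
and variations of Jensen's inequality.
{\em Annals of Mathematical Statistics} {\bf 40}, 1106--1108.

\item
Gupta, R.C. (1987). On the monotonic properties of the residual variance and their
applications in reliability.
{\em Journal of Statistical Planning and Inference} {\bf 16}, 329--335.

\item
Gupta, R.C., Kirmani, S.N.U.A., and Launer, R.L. (1987). On life distributions
having monotone residual variance.
{\em Probability in the Engineering and Informational Sciences} {\bf 1}, 299--307.

\item
Khorashadizadeh, M., Rezaei Roknabadi, A.H., and Mohtashami Borzadaran, G.R. (2013).
Reversed variance residual life function and its properties in discrete lifetime
models. {\em International Journal of Quality \& Reliability Management} {\bf 30}.

\item
Launer, R.L. (1984). Inequalities for NBUE and NWUE life distributions.
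{\em Operations Research} {\bf 32}, 660--667.

\item
Mailhot, L. (1987). Ordre de dispersion et lois tronqu\'ees.
{\em C. R. Acad. Sci. Paris, S\'er. I Math.} {\bf 304}, 499--501.

\item
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions.
{\em Acta Scientiarum Mathematicarum (Szeged)} {\bf 34}, 335--343.

\end{enumerate}

\end{document}
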